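# The worst-case iteration count of the box-constrained multiplicative iterative algorithm on uniformly conditioned convex problems

Claude

*Autonomous unpublished manuscript*

Abstract—**The box-constrained multiplicative iterative (BCMI) algorithm of Chan and Ma restores an image by pixel-wise updates and accepts any differentiable penalty. Its original analysis gives no rate. We study how many iterations it needs to reach a fixed accuracy per pixel on $n$-pixel problems that are strongly convex and have a positive, bounded, Lipschitz gradient splitting, with all constants independent of $n$. Gradient projection needs $O(1)$ iterations on these problems. For every $\alpha<1/2$ and all large $n$, we construct a convex penalty in such a class, with constants depending on $\alpha$, for which BCMI needs more than $2^{n^\alpha}$ iterations. The run may start from a mid-gray image, and the Armijo constant may be any positive number up to $1/4$. The construction works for any normalized nonnegative blur and bounded nonnegative data, under Gaussian noise, smoothed Laplace (salt-and-pepper) noise, or Poisson noise with a positive background. Conversely, $\exp(O(\sqrt n\log n))$ iterations suffice in every such class, provided that no starting pixel is below $e^{-n}$ times the upper limit and no iterate lands exactly on the boundary. The exponent $1/2$ is therefore sharp. The slow penalty is built for the purpose and is not total variation.**

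Keywords: Box constraints, image restoration, multiplicative iterative algorithm, iteration complexity, lower bounds.

## I. Introduction

Multiplicative algorithms are attractive in image restoration because they keep pixel values feasible without projections or matrix inversions. Chan and Ma [1] extended the multiplicative iterative algorithm of [2] to box constraints. Like the split gradient method [3], their BCMI algorithm multiplies a pixel by the ratio of two positive parts of the gradient. The convergence statements in [1] are qualitative, while the experiments there compare well with an accelerated gradient method. It is natural to ask whether those statements can be improved to a rate that is useful for large images.

Related algorithms do have such rates. Eggermont [4] analyzed several multiplicative schemes by means of the Kullback–Leibler divergence. Zhao [5] proved an $O(\log n/k)$ bound after $k$ iterations of the unpenalized expectation-maximization (EM) algorithm, which is a limiting case of BCMI. Bregman gradient methods converge at rate $O(1/k)$ under relative smoothness [6]. Recently, Modrzyk, Bretin and Maxim [7] obtained an $O(1/k)$ rate for an EM step followed by a Bregman proximal step on a convex penalty. These results do not cover BCMI, which places the derivative of the penalty directly in the ratio.

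The closest negative results that we know are those of Chen, Li and So [8]. They show that Bregman methods can stay arbitrarily long near nonoptimal boundary points. Their convex example starts close to such a point, and their example with a well-behaved start is nonconvex. Exponential lower bounds based on successively longer delays are also known for nonconvex problems [9], [10].

In this paper we show that BCMI has no polynomial iteration bound, even for strongly convex problems with bounded condition number, a mid-gray start and a fixed accuracy per pixel. For each $\alpha<1/2$, a suitable convex penalty keeps the iterates almost black for $2^{n^\alpha}$ iterations, although the solution is gray. The bound on the condition number depends on $\alpha$ but not on $n$, and the Armijo constant is assumed to be at most $1/4$. We also prove an upper bound of $\exp(O(\sqrt n\log n))$ for uniformly conditioned problems, for runs that avoid the boundary and do not start extremely close to zero. Thus the convergence theory of [1] can be made quantitative, but the exponent $1/2$ cannot be lowered.

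Section II recalls the algorithm. Section III proves the upper bound and Section IV the lower bound. Section V checks the assumptions for the three noise models, and Section VI concludes.

## II. The method

Let $\Omega=[0,b]^n$. The problem is
$$\min_{x\in\Omega}\ \Phi(x),\qquad \Phi=D+J, \tag{1}$$
where $D$ is the negative log-likelihood and $J$ is the penalty, with the smoothing parameter absorbed. Norms are Euclidean and vector inequalities are componentwise. We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$, so both parts are nonnegative.

The noise model supplies a splitting $D'=q-p$. A fixed constant $\varepsilon>0$ is included in both parts, so that $p,q\ge\varepsilon$. Put
$$\delta_1=p+(J')^-,\qquad \delta_2=q+(J')^+,\qquad g=\Phi'=\delta_2-\delta_1. \tag{2}$$
The BCMI iteration is
$$x_i^{k+1}=x_i^k-\omega_k s_i^k g_i^k,\qquad
s_i=\begin{cases}x_i/\delta_{2i}&\text{if }x_i\delta_{1i}/\delta_{2i}\le b,\\ (b-x_i)/\delta_{1i}&\text{otherwise,}\end{cases} \tag{3}$$
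where a superscript $k$ denotes evaluation at $x^k$. In the first branch, a unit step multiplies $x_i$ by $\delta_{1i}/\delta_{2i}$.

For fixed $\rho,\xi\in(0,1)$, the step size $\omega_k$ is the first of $1,\rho,\rho^2,\dots$ that satisfies Armijo's condition
$$\Phi(x^k)-\Phi(x^{k+1})\ge\xi\langle g^k,x^k-x^{k+1}\rangle. \tag{4}$$
This is the form used in the proof of Theorem 2 of [1], and that paper suggests $\xi=10^{-2}$. The summary in [1, Fig. 1] accepts a unit step whenever it decreases $\Phi$. Our lower bound holds for that variant as well.

From the open box, a pixel can reach the boundary only through an exact tie $x_i\delta_{1i}/\delta_{2i}=b$. The additional rules given in [1] for boundary pixels are never invoked in the runs considered here.

## III. Convergence properties

We consider problems with the following uniform conditioning property.

**Property U** (with positive constants $\mu,L,M$):

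1) $\Phi$ is $\mu$-strongly convex on $\Omega$;
2) the maps $g$ and $\delta_2$ are $L$-Lipschitz on $\Omega$;
3) $\varepsilon\le\delta_1,\delta_2\le M$ on $\Omega$.

On such a problem, gradient projection with step $1/L$ reduces the distance to the solution in every iteration by a factor depending only on $\mu/L$ [11].

Throughout this section Property U holds, $n$ is large, and all iterates considered lie in the open box. The positive constants $c,C$ may change from line to line and depend only on $b,\varepsilon,\mu,L,M,\rho,\xi$. Write $\Phi_k=\Phi(x^k)$ and
$$u_i^k=\log\frac{x_i^{k+1}}{x_i^k},\qquad e_k=\sum_i x_i^k\left[(g_i^k)^++(b-x_i^k)(g_i^k)^-\right].$$
Call the index $k$, and the iterate $x^k$, *quiet* if $e_k\le1/n$. We first show that almost all iterates are quiet. We then show that quiet iterates cannot travel far without decreasing $\Phi$.

**Lemma 1:** We have $\omega_k\ge c$ and $\Phi_k-\Phi_{k+1}\ge c\|x^{k+1}-x^k\|^2$. At most $Cn^4$ indices are not quiet. Moreover,
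$$|u_i^k|\le C,\qquad u_i^k\ge c(b-x_i^k)(g_i^k)^--C(g_i^k)^+. \tag{5}$$

*Proof:* Since $s_i\le b/\varepsilon$ and $g$ is $L$-Lipschitz, (4) holds whenever $\omega\le2(1-\xi)\varepsilon/(bL)$. Hence $\omega_k\ge c$ and
$$\Phi_k-\Phi_{k+1}\ge c\sum_i s_i^k(g_i^k)^2\ge c\|x^{k+1}-x^k\|^2.$$
In both branches $s_i\ge x_i(b-x_i)/(bM)$, and $s_i\ge x_i/M$ when $g_i\ge0$. Therefore
$$e_k\le C\sum_i s_i^k|g_i^k|\le C\sqrt{n(\Phi_k-\Phi_{k+1})}.$$
An index that is not quiet thus decreases $\Phi$ by at least $cn^{-3}$. The total decrease is at most $Mbn$, which gives the count.

Finally, $x_i^{k+1}/x_i^k$ lies between $1$ and $\delta_{1i}^k/\delta_{2i}^k$ in both branches. This bounds $|u_i^k|$ and gives $u_i^k\ge-g_i^k/\varepsilon$ when $g_i^k\ge0$. When $g_i^k<0$, the second part of (5) follows from the lower bounds on $s_i$ and $\omega_k$. ■

For an interval $I$ of indices, let $w(I)$ be the sum of $\omega_t$ over its quiet indices. Let $\operatorname{av}_I$ denote the average over these indices with weights $\omega_t$.

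**Lemma 2:** There is a constant $r>0$ with the following property. Let $k$ be quiet and let $I=[m,l]$, where $m>k$ and $w(I)\ge n^6$. If the quiet iterates in $I$ have diameter at most $6r$, then
$$\operatorname{av}_I\|x^t-x^k\|^2\le C\left(\Phi_k-\Phi_l+\frac1n+\frac{n(m-k)}{w(I)}\right). \tag{6}$$

*Proof:* Put $z=x^k$ and require $6r\le b\varepsilon/(2M)$. The constants $C$ below do not depend on $r$, and sums over $t$ run over the quiet indices in $I$. Strong convexity gives
$$\tfrac\mu2\|x^t-z\|^2\le\Phi_k-\Phi_l+\langle g^t,x^t-z\rangle. \tag{7}$$

Call pixel $i$ high if $x_i^t\ge b\varepsilon/(2M)$ at all these indices. A high pixel contributes at most $x_i^t(g_i^t)^++(b-x_i^t)(g_i^t)^-$ to the inner product. Together, the high pixels contribute at most $Ce_t$.

Any other pixel contributes at most $x_i^t(g_i^t)^+-z_ig_i^t$. It stays below $b\varepsilon/M$ at the quiet indices of $I$, so it uses the first branch of (3) there. By the mean value theorem,
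$$u_i^t=-\omega_tg_i^t/\kappa_t,$$
where $\kappa_t$ lies between $\delta_{1i}^t$ and $\delta_{2i}^t$. Telescoping and Lemma 1 give
$$\sum_tu_i^t\le B_i:=\log(b/z_i)+C(m-k+n^4).$$
We claim that
$$-\sum_t\omega_tg_i^t\le MB_i+Cr\sum_t\omega_t(g_i^t)^+. \tag{8}$$
This is immediate if $g_i^t$ does not change sign. Otherwise $|g_i^t|\le6Lr$ for all these $t$. Since $\delta_2$ is Lipschitz, we then have $\kappa_{\max}/\kappa_{\min}\le1+Cr$, and
$$\sum_t\omega_t(g_i^t)^-\le\kappa_{\max}\Big(\sum_tu_i^t+\sum_t\frac{\omega_t(g_i^t)^+}{\kappa_t}\Big)\le MB_i+(1+Cr)\sum_t\omega_t(g_i^t)^+.$$
This proves (8).

Multiply (8) by $z_i$, use $z_i\log(b/z_i)\le b$, and add the contributions of all pixels. We obtain
$$\operatorname{av}_I\langle g^t,x^t-z\rangle\le\frac Cn+\frac{Cn(m-k)}{w(I)}+Cr\operatorname{av}_I\langle z,(g^t)^+\rangle.$$
The last inner product satisfies
$$\begin{aligned}\langle z,(g^t)^+\rangle&\le\langle x^t,(g^t)^+\rangle+\langle z-x^t,(g^t)^+-(g^k)^+\rangle+\langle z,(g^k)^+\rangle\\&\le 2/n+L\|x^t-z\|^2.\end{aligned}$$
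Choose $r$ so that $CrL\le\mu/4$, and average (7). ■

**Lemma 3:** Let $T<T'$ be indices with $\exp(\sqrt n\log n)\le T'\le2^n$. Suppose that
$$E:=\Phi_T-\Phi_{2T'}\le\sqrt n/\log n.$$
Then the quiet iterates in $[T,T']$ have diameter at most $C(E+1)\log n$.

*Proof:* We cut the run into blocks, working backward. Let $k_0$ be the last quiet index in $[T,2T']$. Let $k_{j+1}$ be the last quiet index in $[T,k_j)$ with $\|x^{k_{j+1}}-x^{k_j}\|\ge r$, and stop at $k_N$ when there is none. Define
$$I_j=(k_{j+1},k_j],\quad E_j=\Phi_{k_{j+1}}-\Phi_{k_j}\quad(j<N),\qquad I_N=[T,k_N],$$
and put $\tau_j=w(I_j)$. Every quiet iterate in $I_j$ is within $r$ of $x^{k_j}$.

Call block $j$ *long* if $\tau_j\ge n^6$. Call it *cheap* if $j\le N-2$ and $E_j+E_{j+1}\le d$, where $d>0$ is a small constant. At most $C(E+1)$ blocks are not cheap. We first show that
$$\tau_{j+1}\ge2\tau_j\quad\text{if block $j$ is long and cheap.} \tag{9}$$
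For small $d$ and large $n$, Lemma 2 gives
$$\operatorname{av}_{I_j}\|x^t-x^{k_{j+1}}\|^2\le r^2/4.$$
Hence all quiet iterates in $I_j\cup I_{j+1}$ are within $3r$ of $x^{k_{j+1}}$. By the triangle inequality, we also have $\operatorname{av}_{I_j}\|x^t-x^{k_{j+2}}\|^2\ge r^2/4$. Applying Lemma 2 to $I_j\cup I_{j+1}$ with $k=k_{j+2}$ gives
$$\tau_jr^2/4\le C(\tau_j+\tau_{j+1})(d+1/n).$$
This proves (9) for small $d$ and large $n$.

Next we count the blocks. A block $j<N$ that is not long has at most $Cn^6$ indices. Lemma 1 and the Cauchy–Schwarz inequality then give $E_j\ge cn^{-6}$, so there are at most $Cn^7$ such blocks. By (9), at most $n$ consecutive blocks are both long and cheap. Thus $N+1\le Cn^8\le n^9$.

Since $w((T',2T'])\ge cT'$, some block $j_0$ meeting $(T',2T']$ has $\tau_{j_0}\ge T'n^{-10}$. Given $j_p<N$, select as $j_{p+1}$ the least $j>j_p$ with $\tau_j\ge n^{-11}\tau_{j_p}$, or select $N$ if there is none. Stop on reaching $N$.

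After a long cheap block, the selected weight at least doubles. After a block that is not cheap, it falls by at most a factor $n^{11}$, except possibly at the final selection. By induction, every selected block before $N$ has weight at least
$$T'n^{-10-C(E+1)}\ge n^6,$$
and so is long. No weight exceeds $3T'$. Hence there are at most $C(E+1)\log n$ doublings, and at most $C(E+1)\log n$ selected blocks in all.

Finally, let $k$ be quiet with $k_{j_{p+1}}\le k\le k_{j_p+1}$, and let $m$ be the first index of $I_{j_p}$. The skipped blocks have total weight at most $n^{-2}\tau_{j_p}$, so $m-k\le Cn^{-2}\tau_{j_p}$ by Lemma 1. Lemma 2 gives
$$\|x^k-x^{k_{j_p}}\|\le C\big(1+\Phi_{k_{j_{p+1}}}-\Phi_{k_{j_p}}\big).$$
Summing over $p$ shows that every quiet iterate in $[T,k_{j_0}]$ is within $C(E+1)\log n$ of $x^{k_{j_0}}$. Since $k_{j_0}>T'$, the lemma follows. ■

**Theorem 1:** Assume Property U and let $\eta>0$. There is a constant $C_\eta$, depending only on $\eta,b,\varepsilon,\mu,L,M,\rho,\xi$, such that the following holds for $n\ge C_\eta$. If $x^0\ge be^{-n}$, the BCMI iterates $x^0,\dots,x^k$ lie in the open box, and $k\ge\exp(C_\eta\sqrt n\log n)$, then
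$$\Phi(x^k)-\min_\Omega\Phi\le\eta n.$$

*Proof:* Let $K$ be a large integer, and take $n$ large in terms of $K$. Put
$$T_j=(2K)^j\lceil\exp(\sqrt n\log n)\rceil,\qquad 0\le j\le\lceil K\sqrt n\log n\rceil.$$
These indices are below $2^n$, and they are below $k$ if $C_\eta$ is large in terms of $K$. The total decrease of $\Phi$ is at most $Mbn$. Hence some $j$ satisfies
$$\Phi_{T_j}-\Phi_{T_{j+1}}\le C\sqrt n/(K\log n).$$
Set $T=T_j$. By Lemma 3, the quiet iterates in $[T,KT]$ have diameter at most $C\sqrt n/K$.

Let $\bar x$ be one of them and let $\bar g$ be its gradient. Put $\mathcal N=\{i:\bar g_i<0\}$ and $H=\sum_i(b-\bar x_i)\bar g_i^-$. Convexity gives
$$\Phi(\bar x)-\min_\Omega\Phi\le H+1/n.$$
By (5) and the diameter bound, every quiet $t\in[T,KT)$ satisfies
$$\sum_{i\in\mathcal N}u_i^t\ge cH-Cn/K.$$
There are at least $KT/4$ such indices. The remaining indices contribute at least $-Cn^5$ in total. On the other hand,
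$$\sum_{t=T}^{KT-1}\sum_{i\in\mathcal N}u_i^t\le\sum_i\log(b/x_i^T)\le n(n+CT).$$
Hence $H\le Cn/K$. Choose $K$ in terms of $\eta$ and use the monotonicity of $\Phi_k$. ■

## IV. A convex penalty with exponentially slow convergence

The lower bound needs only the following property of the data term.

**Property D** (with constants $L_0,M_0$): The maps $p$ and $q$ are $L_0$-Lipschitz and satisfy $\varepsilon\le p,q\le M_0$ on $\Omega$.

**Theorem 2:** Fix $0<\alpha<1/2$ and positive $b,\varepsilon,L_0,M_0$. There are constants $\mu,L,M,n_0$ with the following property. For every $n\ge n_0$, every data term with Property D, and every start with $b/2\le x^0<b$, there is a convex, continuously differentiable penalty $J$ on $\Omega$ such that:

1) problem (1) has Property U with constants $\mu,L,M$, and its solution is $x^*=x^0/2$;
2) for any $\xi\le1/4$, BCMI accepts the unit step and produces $0<x^k\le b/256$ at every iteration $1\le k\le2^{n^\alpha}$.

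Every pixel of these iterates is wrong by at least $63b/256$. Their PSNR relative to $x^*$, with peak value $b$, is below $12.2$ dB, and their objective gap is at least $\mu b^2n/40$. Hence Theorem 1, as a statement for all values of its constants, becomes false if $\sqrt n$ is replaced by a smaller power of $n$.

The idea is as follows. A unit step changes $\log x_i$ only logarithmically in the size of the gradient. A small positive gradient applied for a long time can therefore cancel a much larger negative gradient applied for a shorter time. We let many dark pixels alternate between these two situations, over periods that grow geometrically.

Smooth convexity restricts how cheaply a gradient can oscillate. To meet this restriction we use a power-law mixture of frequencies, as in the screw curves of von Neumann and Schoenberg [12]. We first prescribe the run and then fit a convex function to it, following the interpolation method of Taylor, Hendrickx and Glineur [13].

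### A. The schedule

Set $\mu=2L_0+1$ and $h=\min\{b/256,\varepsilon/(4\mu)\}$. Choose $a\in(\alpha,1/2)$ and $\kappa\in(1,2)$ with
$$1<(1-a)\kappa<a/\alpha. \tag{10}$$
In this section $c,C$ and their subscripted versions depend only on $a$ and $\kappa$. We use four large integers $K,P,G,s_-$, chosen in this order and independently of $n$. Each may depend on the earlier ones and on the constants fixed in the theorem. Finally, $n$ is taken large.

The run is divided into stages $s\ge s_-$. Put
$$\theta_s=s^a,\qquad\Delta_s=\theta_{s+1}-\theta_s,\qquad\tau_s=\lceil2^{\theta_s}\rceil,\qquad W_s=n\Delta_s^\kappa.$$
Stage $s$ lasts $\tau_s$ steps. The sequence $\Delta_s$ decreases, and $\tau_s$ grows faster than any power of $1/\Delta_s$. For large $s_-$:

- $\Delta_s\le\min\{1/4000,1/(10P)\}$;
- $\Delta_s$ varies by a factor of at most $2$ over any $\theta$-interval of length $2$;
- $\tau_s$ varies by a factor of at most $3$ over any $\theta$-interval of length $1$.

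Let $s_0$ be the first stage with $\theta_{s_0}\ge\theta_{s_-}+3$, and let $S=\lceil n^{\alpha/a}\rceil$. BCMI will follow stages $s_0,\dots,S$. The earlier stages only serve to define its first iterate. By (10), $W_S$ grows like a positive power of $n$, and $\sum_s\Delta_s^\kappa<\infty$.

For each $r\in[s_0,S]$, reserve a group of $w_r=\lceil KW_r\rceil\le2KW_r$ pixels, called *triggers*. Their total fraction of the image tends to zero as $s_-\to\infty$, uniformly for large $n$. The remaining pixels, at least $n/2$ of them, are *oscillators*.

For distinct stages $s,t\in[s_0,S+1]$, write
$$\sigma=|\theta_s-\theta_t|,\qquad U=n\min\{1,\sigma\}^\kappa,\qquad V=\sum_{\min(s,t)\le r<\max(s,t)}w_r.$$
Both $W_s$ and $W_t$ are at most $\min\{U,V/K\}$.

Oscillator $i$ has a frequency $\nu_i\ge1$ and has phase $\nu_i\theta_s+\phi_i$ at stage $s$. Modulo one, the phases are divided into the *push arc* $[0,0.5)$, the *pull arc* $[0.5,0.51)$ and the *rest arc* $[0.51,1)$.

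**Lemma 4:** The pairs $(\nu_i,\phi_i)$ can be chosen so that, for all distinct $s,t\in[s_0,S+1]$:

1) $\sum_i\min\{1,\nu_i\sigma\}^2\le CU$;
2) at least $cU$ oscillators have $\nu_i\le2/\min\{1,\sigma\}$, lie in the middle half of the pull arc at stage $s$, and lie in the middle half of the rest arc at stage $t$.

*Proof:* Choose all variables independently, with $\phi_i$ uniform on $[0,1)$ and $\nu_i$ of density $\kappa\nu^{-1-\kappa}$ on $[1,\infty)$. Put $\bar\sigma=\min\{1,\sigma\}$. Integration gives
$$\mathbb E\min\{1,\nu_i\sigma\}^2\le\frac{2}{2-\kappa}\bar\sigma^\kappa.$$
Modulo one, the phase at stage $s$ is uniform and independent of $\nu_i$. On $[1/\bar\sigma,2/\bar\sigma]$ the density of $\nu_i$ is at least $\bar\sigma^{1+\kappa}/8$, and $\nu_i\sigma$ ranges over an interval of length at least one. The event in 2) therefore has probability at least $c\bar\sigma^\kappa$ for each oscillator.

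By Chernoff's bounds for independent variables in $[0,1]$, each assertion fails with probability at most $e^{-cU}\le e^{-cW_S}$. A union bound over the $O(n^2)$ pairs completes the proof. ■

At each stage we assign every pixel a mode (rest, push or pull) and an amplitude $\psi\in[\Delta_s,1]$. An *idle* pixel is at rest with $\psi=\Delta_s$.

- For an oscillator, take the first stage at which $\nu_i\Delta_s\le10^{-3}$. The pixel is idle until its phase reaches the next integer strictly above its phase at that stage. From then on its mode is given by its arc, and $\psi$ is $\Delta_s$ plus the distance from the phase to the nearest arc endpoint.
- A trigger in group $r$ is idle through stage $r-10P$. It is pushed for the next $9P$ stages, pulled for the $P$ stages ending with stage $r$, and at rest afterward. It has $\psi=1$ whenever it is not idle.

An *excursion* of a pixel is a run of push stages together with the following run of pull stages. Each excursion has a parameter $\pi\in[0,\sqrt G]$, to be chosen later. Define nominal positions and gradients by
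$$(X_i^s,\Gamma_i^s)=\begin{cases}(h\psi,\,0)&\text{at rest},\\(0,\,\pi\psi)&\text{when pushed},\\(0,\,-G\psi)&\text{when pulled}.\end{cases} \tag{11}$$

For an oscillator and any two stages $s,t\ge s_-$,
$$\frac{X_i}{h},\quad \frac{\Gamma_i^-}{G}\quad\text{and}\quad\frac{\Gamma_i^+}{\sqrt G}\quad\text{each change by at most }3\min\{1,\nu_i|\theta_s-\theta_t|\}. \tag{12}$$
Indeed, within one passage through an arc, or within the idle period, $\psi$ changes by at most $2\nu_i|\theta_s-\theta_t|$. Otherwise an endpoint lies between the two phases, and the two amplitudes sum to at most $3\nu_i|\theta_s-\theta_t|$.

For distinct $s,t\in[s_0,S]$, at most $3V$ triggers change mode between the two stages, because $w_r$ is nonincreasing. For the other triggers, the quantities in (12) change by at most $\Delta_{\min(s,t)}$. Lemma 4 now gives
$$\frac{\|X^s-X^t\|}{h}+\frac{\|\Gamma^s-\Gamma^t\|}{G}+\frac{\|(\Gamma^s)^+-(\Gamma^t)^+\|}{\sqrt G}\le C\sqrt{U+V}. \tag{13}$$

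### B. The prescribed run

If the gradient of $\Phi$ at $x$ is to be $g$, then $J'(x)=g-q+p$. By (2), the smaller of $\delta_{1i}$ and $\delta_{2i}$ is then
$$m_i=\min\{p_i+(g_i-q_i+p_i)^-,\ q_i+(g_i-q_i+p_i)^+\}\in[\varepsilon,M_0].$$
The unit step in the first branch of (3) takes $x$ to $\tilde x$, where
$$\tilde x_i=\begin{cases}x_i(1+|g_i|/m_i)&\text{if }g_i\le0,\\x_i/(1+g_i/m_i)&\text{if }g_i\ge0.\end{cases} \tag{14}$$
Extend $p$ and $q$ outside $\Omega$ by projection onto $\Omega$. Then (14) is continuous in $(x,g)$ for all positive $x$.

The *prescribed run* starts at stage $s_-$ with all pixels equal to $h\Delta_{s_-}$. In stage $s$ it takes $\tau_s$ steps of (14) with
$$g=\Gamma^s+\mu(x-X^s). \tag{15}$$
The iterates of stage $s$ are the points from which these steps are taken.

**Lemma 5:** The parameters $\pi$ can be chosen so that all iterates through stage $S$ lie in $(0,h]^n$, and every iterate $x$ of a stage $s\in[s_0,S]$ satisfies
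$$\|x-X^s\|\le Ch\sqrt{W_s}. \tag{16}$$
At these iterates, a pulled oscillator is at most $h\Delta_s$ and a pulled trigger is at most $2hM_0/G$. A trigger whose excursion has ended equals $h$.

*Proof:* Call a pixel value *admissible* for stage $s$ if it lies in $[h\Delta_s/2,h]$. We first follow a single pixel. The estimates hold for every sequence of values $m\in[\varepsilon,M_0]$, so they do not depend on the other pixels.

Consider a rest stage with an admissible starting value. There
$$\tilde x-X=(1-\mu x/\delta_2)(x-X),\qquad\delta_2=m+g^+\in[\varepsilon,2M_0].$$
Since $\mu h\le\varepsilon/4$, the pixel moves monotonically toward $X$ and remains admissible. For large $s_-$, its final error is at most
$$h\big(1-\mu h\Delta_s/(4M_0)\big)^{\tau_s}\le h\Delta_s. \tag{17}$$

Now consider an excursion with an admissible starting value and last stage $r$. Give it the target $e=h$ for a trigger and $e=h\Delta_r/2$ for an oscillator. The pixel decreases while it is pushed.

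While it is pulled, $g=\mu(x-Z)$ with $Z=G\psi/\mu\ge2e$. If $x\le Z$, then $\tilde x\ge x$. If $x>Z$, then
$$\tilde x=\frac{Z+(x-Z)}{1+(x-Z)\mu/m}\ge\min\{Z,m/\mu\}>e.$$
Thus a pulled pixel that exceeds $e$ stays above $e$. If the final value is at most $e$, then all values during the pull are at most $e$. In that case every pull step multiplies the pixel by at least
$$1+G\psi/(2M_0)\ge1+\Delta_r. \tag{18}$$

*If $\pi=0$, the final value exceeds $e$.* Each push step increases $1/x$ by $\mu/m\le1/h$, and there are at most $2\tau_r/\Delta_r$ such steps. The pull therefore starts at a value of at least $h\Delta_r/(4\tau_r)$. If the final value were at most $e$, then (18) would make it at least
$$h\Delta_r(1+\Delta_r)^{\tau_r}/(4\tau_r).$$
This exceeds $h$ for large $s_-$, a contradiction.

*If $\pi=\sqrt G$, the final value is below $e$.* There are at least nine times as many push stages with $\psi\ge0.1$ as pull stages. For triggers this holds by definition. For an oscillator, the phase increments during the excursion lie in $[u,2u]$, where $u=\nu_i\Delta_r\le10^{-3}$. There are then at most $0.011/u$ pull stages, and at least $0.149/u$ stages with phase in $[0.1,0.4]$ modulo one.

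Consequently there are at least three push steps with $\psi\ge0.1$ for each pull step. A pull step multiplies the pixel by at most $1+G/\varepsilon$. Take $G$ so large that
$$\big(1+\sqrt G/(10M_0)\big)^3\ge2(1+G/\varepsilon).$$
The final value is then at most $h2^{-\tau_r}<e$.

We now choose all parameters together. Only finitely many excursions begin by stage $S$. Set $\pi=0$ for the later ones. The final values $F_j$ of the former depend continuously on their parameters. By Brouwer's theorem, the map
$$\pi_j\mapsto\min\{\sqrt G,\ (\pi_j+F_j-e_j)^+\}$$
has a fixed point in the cube of parameters. At that point, $F_j>e_j$ forces $\pi_j=\sqrt G$, and $F_j<e_j$ forces $\pi_j=0$. We have excluded both possibilities when the excursion starts admissibly.

Each pixel starts admissibly, rest stages preserve admissibility, and each target is admissible for the next stage. By induction along each pixel, all these excursions meet their targets. Together with (18), this proves every assertion except (16).

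To prove (16), consider an oscillator. A rest stage $s$ starts within $h\Delta_{s-1}$ of $X_i^{s-1}$, by (17) or by the choice of target. By (12), its error throughout the stage is at most $Ch\nu_i\Delta_s$. During a push, the pixel is no larger than at the end of the preceding rest stage. By (12) and (17), that value is also at most $Ch\nu_i\Delta_s$. During a pull it is at most $h\Delta_s$. No error exceeds $h$, so in all modes
$$|x_i-X_i^s|\le Ch\min\{1,\nu_i\Delta_s\}.$$
Lemma 4, applied to $s$ and $s+1$, bounds the sum of the squared errors by $Ch^2W_s$.

Triggers that are not pulled have error at most $Ch\Delta_s$. At most $2PKW_s$ triggers are pulled, and each has error at most $2hM_0/G$. For large $G$, the triggers also contribute at most $Ch^2W_s$. ■

### C. Compatibility with convexity

For $s\in[s_0,S]$, define
$$f_s=-\frac{Gh}2\sum_{s_0\le r<s}w_r,\qquad Q_s(x)=f_s+\langle\Gamma^s,x\rangle+\frac\mu2\|x-X^s\|^2.$$
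The gradient of $Q_s$ is (15). The function $Q_s(x)-\frac\mu2\|x\|^2$ is affine, with slope $v^s=\Gamma^s-\mu X^s$. The next lemma shows that each quadratic dominates all the others during its own stage.

**Lemma 6:** Let $s,t\in[s_0,S]$ be distinct, and let $x$ be an iterate of stage $t$. Then
$$Q_t(x)-Q_s(x)\ge c\,\frac hG\|v^t-v^s\|^2. \tag{19}$$
If $t=s+1$, then also
$$Q_t(x)-Q_s(x)\le0.55\,Ghw_s. \tag{20}$$

*Proof:* Since $\langle\Gamma^t,X^t\rangle=0$, we have
$$Q_t(x)-Q_s(x)=f_t-f_s+\langle(\Gamma^s)^-,X^t\rangle+R, \tag{21}$$
where
$$R=-\langle(\Gamma^s)^+,X^t\rangle-\tfrac\mu2\|X^t-X^s\|^2+\langle v^t-v^s,x-X^t\rangle.$$
A pixel with $\Gamma_i^sX_i^t\ne0$ has $X_i^s=\Gamma_i^t=0$. Therefore
$$\langle(\Gamma^s)^+,X^t\rangle\le\|(\Gamma^s)^+-(\Gamma^t)^+\|\,\|X^t-X^s\|.$$
By (13), (16) and $W_t\le V/K$, we obtain for large $G$
$$|R|\le C\big(\sqrt G\,h+\mu h^2+GhK^{-1/2}\big)(U+V)\le CK^{-1/2}Gh(U+V). \tag{22}$$

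We next bound the contribution of the oscillators to the inner product in (21). Put $j=\min(s,t)$ and suppose first that $\sigma\ge4000\Delta_j$. The oscillators counted in Lemma 4, part 2), are no longer idle at stage $j$. Indeed, at the last stage $j'$ with $\theta_{j'}\le\theta_j-1$, they satisfy
$$\nu_i\Delta_{j'}\le4\Delta_j/\min\{1,\sigma\}\le10^{-3},$$
and their phases advance by at least one between $j'$ and $j$. Their amplitudes at stages $s$ and $t$ are bounded below by absolute constants. Hence they contribute at least $c_1GhU$.

If $\sigma<4000\Delta_j$, then $U\le CV/K$. All terms of the inner product are nonnegative, so in either case the oscillators contribute at least
$$Gh(c_1U-CV/K).$$

There are now three cases.

1) If $t<s$, then $f_t-f_s=GhV/2$.
2) If $s<t\le s+P$, then $f_t-f_s=-GhV/2$. The trigger groups $s,\dots,t-1$ are pulled at stage $s$ and have $X_i^t=h$. They add $GhV$ to the inner product.
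3) If $t>s+P$, then again $f_t-f_s=-GhV/2$, and we claim that $V\le c_1U/2$. When $\sigma\ge1$ this holds for large $s_-$, because $U=n$ and the triggers form a small fraction of the image. When $\sigma<1$, we have $V\le2K(t-s)W_s$ and $U\ge(t-s)^\kappa W_s/4$. Thus $V/U\le8KP^{1-\kappa}\le c_1/2$ for large $P$.

In all three cases,
$$Q_t(x)-Q_s(x)\ge Gh\left(\frac{c_1U+V}{2}-CK^{-1/2}(U+V)\right)\ge cGh(U+V)$$
for large $K$. By (13), $\|v^t-v^s\|^2\le CG^2(U+V)$, which proves (19).

If $t=s+1$, then $V=w_s$ and $U=W_s\le w_s/K$. The triggers contribute exactly $Ghw_s$ to the inner product in (21). By (12) and Lemma 4, the oscillators contribute at most $CGhU$. So (21) is at most $(\frac12+CK^{-1/2})Ghw_s$, which proves (20). ■

### D. The penalty

*Proof of Theorem 2:* We add one quadratic for the start and one for the solution. We then smooth the maximum of all the quadratics and check the line search.

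Let $x^1$ be the first iterate of stage $s_0$. Its entries are bounded below by a positive constant independent of $n$, because it is reached in a fixed number of steps (14) with bounded gradient entries. By the intermediate value theorem, there is a vector $g^0>0$ for which (14) maps $x^0$ to $x^1$. It satisfies
$$\varepsilon(x_i^0/x_i^1-1)\le g_i^0\le M_0x_i^0/x_i^1. \tag{23}$$
Put $E=\langle g^0,x^0\rangle$.

For large $n$, each $s\in[s_0,S]$ has a partner $t\in[s_0,S]$ with $\sigma\ge1$. By Lemma 4 and the argument in Lemma 6, at least $cn$ oscillators are therefore pulled at stage $s$ with $\psi\ge1/400$. For $b/4\le z\le b$, this gives
$$\langle\Gamma^s,z\rangle\le-cGbn+\sqrt G\,bn.$$
Hence, with $H=c_2Gbn$ for a suitable $c_2$ and large $G$,
$$H\ge4\mu b^2n,\qquad Q_s(x^0)\le-2H,\qquad Q_s(x^*)\le-2H. \tag{24}$$

For large $s_-$ we also have
$$|Q_s(x)|\le H/4\ \text{ at the iterates of stage }s,\qquad E\ge24H. \tag{25}$$
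The first bound follows from (16), the identity $\langle\Gamma^s,X^s\rangle=0$, and the small fraction of triggers. The second follows from (23), since at least $cn$ entries of $x^1$ are at most $h\Delta_{s_0}$.

Define
$$Q_*(x)=-H+\tfrac\mu2\|x-x^*\|^2,\qquad Q_{\rm in}(x)=\tfrac E3+\langle g^0,x-x^0\rangle+\tfrac\mu2\|x-x^0\|^2.$$
Then $Q_*\le-7H/8$ on $\Omega$. For $0\le x\le x^0/2$, we have $Q_{\rm in}(x)\le-E/6+H/8\le-3H$.

Label $x^0$ by "in", $x^*$ by "$*$", and the iterates of each stage $s\in[s_0,S]$ by $s$. For every label $j$, let $\ell_j(x)=Q_j(x)-\frac\mu2\|x\|^2$, and let $v^j$ be the slope of this affine function. All slopes have entries bounded independently of $n$.

By (24) and (25), a point with label $j$ satisfies $Q_j-Q_l\ge H/2$ whenever $l\ne j$ and one of the two labels is "in" or "$*$". Together with (19), this gives a constant $\Lambda$, independent of $n$, such that
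$$\ell_j(x)-\ell_l(x)\ge\frac{\|v^j-v^l\|^2}{2\Lambda}\quad\text{for all $l$ and all $x$ with label $j$.} \tag{26}$$

Now set
$$F(x)=\min_{z\in\mathbb R^n}\left\{\max_l\Big[\ell_l(z)+\frac{\|v^l\|^2}{2\Lambda}\Big]+\frac\Lambda2\|x-z\|^2\right\},$$
$$\Phi(x)=F(x)+\tfrac\mu2\|x\|^2,\qquad J=\Phi-D.$$
As a Moreau envelope, $F$ is convex and has a $\Lambda$-Lipschitz gradient, with values in the convex hull of the slopes $v^l$. Thus $\Phi$ is $\mu$-strongly convex. Since $D'$ is $2L_0$-Lipschitz and $\mu>2L_0$, the penalty $J$ is convex. The entries and the Lipschitz constant of $J'$ are bounded on $\Omega$ independently of $n$. By (2), Property U holds.

Let $x$ have label $j$. By (26), the maximum defining $F$ is attained by $l=j$ at the point $z=x-v^j/\Lambda$. This $z$ therefore attains the minimum, and
$$\Phi(x)=Q_j(x),\qquad\Phi'(x)=Q_j'(x).$$
In particular $\Phi'(x^*)=0$, which proves part 1). It also follows that the first-branch unit steps of BCMI lead from $x^0$ to $x^1$ and then along the prescribed run. Their entries are at most $h<b$, so this is the branch selected by (3).

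It remains to verify (4). For the first step, (25) gives
$$\Phi(x^0)-\Phi(x^1)\ge E/3-H/4\ge E/4\ge\tfrac14\langle g^0,x^0-x^1\rangle.$$
Consider a step from $x$ to $\tilde x$ in stage $s$, and put $B=\langle g,x-\tilde x\rangle$. Every term of this inner product is nonnegative. By Lemma 5, the terms from trigger group $s$ are positive. Since $x_i/\delta_{2i}\le h/\varepsilon$,
$$Q_s(x)-Q_s(\tilde x)=B-\tfrac\mu2\|\tilde x-x\|^2\ge\Big(1-\frac{\mu h}{2\varepsilon}\Big)B\ge\tfrac78B.$$
This proves (4) when $\tilde x$ belongs to the same stage.

If $\tilde x$ begins stage $s+1$, then trigger group $s$ jumps to $h$. For large $G$, Lemma 5 gives
$$B\ge w_s(G-\mu h)(h-2hM_0/G)\ge0.9\,Ghw_s.$$
Using (20), we obtain
$$\Phi(x)-\Phi(\tilde x)\ge\tfrac78B-0.55\,Ghw_s>\tfrac14B.$$
Thus BCMI accepts every unit step and produces all iterates of stages $s_0,\dots,S$. There are at least $\tau_S\ge2^{n^\alpha}$ of them, and all lie in $(0,h]^n$. ■

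## V. The three noise models

Assume that the blurring matrix $A$ is nonnegative, with row and column sums at most one. Then $\|A\|\le1$ and $A\Omega\subseteq\Omega$. Assume also that the observed image satisfies $0\le y\le Y$ for a fixed $Y$.

The splittings in [1, Section IV] have the form
$$p_i(x)=\varepsilon+\sum_ja_{ji}\,\hat p(y_j,(Ax)_j),\qquad q_i(x)=\varepsilon+\sum_ja_{ji}\,\hat q(y_j,(Ax)_j).$$
Property D holds, with constants independent of $n$, $A$ and $y$, whenever $\hat p$ and $\hat q$ are nonnegative and continuously differentiable on $[0,Y]\times[0,b]$.

### A. Gaussian noise

Here $\hat p(y,u)=y$ and $\hat q(y,u)=u$. One can take $L_0=1$ and $M_0=\varepsilon+\max\{b,Y\}$. Theorem 2 therefore applies even to denoising, where $A$ is the identity.

### B. Poisson noise

With a fixed background count $r_0>0$, we have $\hat p(y,u)=y/(u+r_0)$ and $\hat q(y,u)=1$, so Property D holds. Without a background, positive counts make the negative log-likelihood unbounded on the box. That case is outside our assumptions and also outside Property A of [1].

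### C. Salt-and-pepper noise

The smoothed Laplace model with a fixed $\gamma>0$ has
$$\hat p(y,u)=\frac{y}{\sqrt{(y-u)^2+\gamma}},\qquad\hat q(y,u)=\frac{u}{\sqrt{(y-u)^2+\gamma}}.$$
Both functions are smooth, so Property D holds again.

The smoothed total variation penalty of [1], with fixed parameters, has a gradient whose entries and Lipschitz constant are bounded independently of $n$. Theorem 1 thus applies to it whenever the objective is uniformly strongly convex. Examples are Gaussian denoising and any of the three models above with an added term $\lambda_0\|x\|^2$, for fixed $\lambda_0>0$.

## VI. Conclusion

We determined the worst-case exponent of the BCMI algorithm on uniformly conditioned convex problems. For runs that start above $be^{-n}$ and stay in the open box, a fixed accuracy per pixel is reached within $\exp(O(\sqrt n\log n))$ iterations. For every $\alpha<1/2$ and Armijo constant at most $1/4$, there is such a class of problems on which more than $2^{n^\alpha}$ iterations are needed from a mid-gray start. For a square image, the critical quantity $\sqrt n$ is its side length. A polynomial guarantee for BCMI therefore requires more from the penalty than smoothness and strong convexity, or a change to the algorithm.

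The constants in the construction are large and depend on $\alpha$, so the result is asymptotic and does not conflict with the experiments in [1]. We have not decided whether a single fixed class requires $\exp(c\sqrt n)$ iterations, or whether the total variation penalty alone can cause superpolynomial delays.
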